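\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Sharp quantum query bounds for search with wildcards\\ and combinatorial group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the quantum query complexity of two identification problems, including the leading constant. In search with wildcards, an unknown $n$-bit string must be found by checking guesses for subsets of its bits. We show that the optimal expected number of queries for an algorithm that never errs is $\sqrt n+\Theta(n^{1/6})$. In combinatorial group testing, at most $k$ special items out of $n$ must be found by asking whether chosen subsets contain any of them. We show that the optimal number of queries is $(\pi/2+o(1))\sqrt k$, uniformly over all $n\ge k$. Neither leading constant can be lowered by settling for a small constant probability of success. Previously, both complexities were known only up to constant factors. The algorithms move a broad mixture of binomial distributions at almost the greatest speed that a query allows.
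\end{abstract}

\section{Introduction}

We study two problems whose quantum complexity was first investigated by Ambainis and Montanaro~\cite{AM}. In the first, \emph{search with wildcards}, the unknown is a string $x\in\{0,1\}^n$. A query names some positions and guesses their values, and the oracle reports whether the whole guess is right. The aim is to recover $x$.

Classically this takes $\Omega(n)$ queries. Ambainis and Montanaro gave a quantum algorithm with $O(\sqrt n\log n)$ expected queries, and a lower bound of $\Omega(\sqrt n)$. Belovs~\cite{Belovs} removed the logarithm, which settled the order of growth. We find the leading term exactly, together with the order of the next term. Call an algorithm \emph{Las Vegas} if its output is always correct.

\begin{thm}
\label{thm:sww}
Search with wildcards has a Las Vegas quantum algorithm using $\sqrt n+O(n^{1/6})$ queries on average\footnote{The average is over measurement outcomes, for the worst input. Our lower bounds already hold for an input drawn uniformly from a suitable set. All statements are for sufficiently large $n$ or $k$.}, and every Las Vegas quantum algorithm for it uses $\sqrt n+\Omega(n^{1/6})$ queries on average. Moreover, there are constants $c,C>0$ such that an algorithm with success probability $P$ needs at least
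\[ \sqrt n+cn^{1/6}-Cn^{1/6}\ln(1/P) \]
queries in the worst case.
\end{thm}

Our algorithm exceeds $\sqrt n+O(n^{1/6})$ queries only with probability $O(n^{-10})$. So the bounded-error complexity is also $\sqrt n+\Theta(n^{1/6})$ for small constant error, and it is $\sqrt n\pm O(n^{1/6})$ for every fixed $P\in(0,1)$. This is unlike unstructured search, whose leading constant depends on $P$~\cite{Zalka}.

The idea is to describe the algorithm's knowledge by a probability distribution on the integers, which must travel along a family of binomial distributions. A query can advance it by about two standard deviations, and in these units the journey has length $\sqrt n$. To approach this speed, we first spread the distribution into a packet of width $L$. Spreading costs $O(L)$ queries, and the packet then moves at speed $1-O(L^{-2})$. The best choice is $L=n^{1/6}$.

The second problem is \emph{combinatorial group testing} (CGT). Here $x\in\{0,1\}^n$ has at most $k$ ones, and a query returns the OR of a chosen set of bits. Ambainis and Montanaro placed its quantum complexity between $\Omega(\sqrt k)$ and $O(k\log k)$, and Belovs~\cite{Belovs} showed that it is $\Theta(\sqrt k)$. Our method again gives the constant.

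\begin{thm}
\label{thm:cgt}
For every $n\ge k$, CGT has a Las Vegas quantum algorithm using $\frac\pi2\sqrt k+O(k^{9/20})$ queries on average, and an algorithm with success probability $P$ needs at least
\[ \tfrac\pi2\sqrt k-O\big(k^{3/8}+k^{1/6}\ln(1/P)\big) \]
queries in the worst case. For $P=1$ this bound also holds on average. If $x$ is promised to have exactly $k$ ones, then $\frac\pi2\sqrt k+O(k^{1/6})$ queries on average suffice for a Las Vegas algorithm, and for $n\ge k^2$ it needs $\frac\pi2\sqrt k+\Omega(k^{1/6})$.
\end{thm}

The implied constants do not depend on $n$. Taking $n=k$ shows that learning an arbitrary string is asymptotically $\pi/2$ times as expensive with OR queries as with wildcard queries. We do not determine the second-order term for CGT when the weight is unknown. The algorithms appear in Sections~\ref{sec:sww} and~\ref{sec:cgt}, their common ingredient in Section~\ref{sec:conv}, and the lower bounds in Section~\ref{sec:lower}.

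\subsection{Related work}

The closest earlier results, and the techniques on which we draw, are as follows.

\begin{itemize}
\item Belovs~\cite{Belovs} solved CGT by giving a dual adversary solution of value $\pi\sqrt k$. It is an integral over a binomial parameter, and our testing track follows essentially the same path. The general conversion of such a solution into an algorithm~\cite{LMRSS} loses a constant factor. Belovs and Yolcu~\cite{BY} avoid this loss for a different cost measure, also called Las Vegas complexity, which charges only for the queried part of a superposition. We charge for every oracle call in full.

\item Cornelissen, Mande, Patro, Raja and Sanyal~\cite{CMPRS} gave another proof of the $\Theta(\sqrt n)$ bound for wildcards, and treated restricted families of queries. They express the adversary bound through variances on subcubes. Variances play a similar role in our lower bound, whose exponential potential is a time-dependent version of \v Spalek's multiplicative adversary~\cite{Spalek}.

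\item Boixo, Knill and Somma~\cite{BKS} showed how to follow a path of states by reflecting about them, building on amplitude amplification~\cite{BHMT} and alternating measurements~\cite{MW}. We use these techniques for the parts of our algorithms where constant factors do not matter.

\item Packets have recently been used to obtain sharp bounds for other problems. Carolan and Childs~\cite{CC} use broad, compactly supported mixtures for ordered search. Deng et al.~\cite{Deng} use a smooth wave packet to compute the Hamming weight with $n/2+O(n^{1/3})$ standard queries, and prove that this cube-root correction is necessary for small constant error.
\end{itemize}

\subsection{Preliminaries and notation}

We identify subsets of $[n]=\{1,\dots,n\}$ with $n$-bit strings, and $|x|$ is the Hamming weight. In both problems the oracle adds its answer to a target qubit, and the required output is $x$.

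\begin{itemize}
\item SEARCH WITH WILDCARDS. The input is any $x\in\{0,1\}^n$. The query $(S,z)$, with $S\subseteq[n]$ and $z\in\{0,1\}^S$, has answer 1 exactly when the restriction $x_S$ equals $z$.
\item COMBINATORIAL GROUP TESTING. The input satisfies $|x|\le k$. The query $S\subseteq[n]$ has answer 0 exactly when $x_S$ is all zero.
\end{itemize}

By preparing the target in $\ket-$ or $\ket+$, one oracle call can act as a phase query on some branches of a superposition and as the identity on the others. For a nonnegative function $p$ on the integers, write $\ket p=\sum_r\sqrt{p(r)}\ket r$. Then $\|\ket p-\ket{p'}\|^2\le\|p-p'\|_1$. For binomial distributions we have
\begin{equation}
\label{eq:bin}
\big\|\ket{\Bin(N,\alpha)}-\ket{\Bin(N+1,\alpha)}\big\|^2\le\frac{\alpha}{(1-\alpha)(N+1)}.
\end{equation}
Indeed, the ratio of the first distribution to the second is $1+z$, where $z=\frac{(N+1)\alpha-r}{(N+1)(1-\alpha)}$. The left side is thus $\E(\sqrt{1+z}-1)^2\le\E z^2$, with $r$ drawn from the second distribution.

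\section{Search with wildcards}
\label{sec:sww}

Both of our algorithms are best described in a simpler model. A \emph{track} is one of the following two families of distributions $b_u$, indexed by a \emph{position} $u$.
\begin{itemize}
\item The \emph{wildcard track} has $b_u=\Bin(u^2,1/2)$ for $u\in\{0,1,\sqrt2,\dots,\sqrt n\}$.
\item The \emph{testing track of size $k$} has $b_u=\Bin(k,\sin^2(u/\sqrt k))$ for $0\le u\le\frac\pi2\sqrt k$.
\end{itemize}
A \emph{track algorithm} acts on a level register, with basis $\ket0,\ket1,\dots$, and an ancilla. Unitaries of the form $\sum_r\proj r\otimes U_r$ and measurements of the ancilla are free. A query is an operator
\begin{equation}
\label{eq:query}
I-2\sum_u\proj{b_u}\otimes\Pi_u,
\end{equation}
where the $\Pi_u$ are finitely many mutually orthogonal projectors on the ancilla. One query can \emph{test} for $\ket{b_u}$, that is, measure the projector $\proj{b_u}$. To do so, prepare an ancilla qubit in $\ket+$, take $\Pi_u=\proj1$, and measure this qubit in the Hadamard basis.

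A unitary track algorithm \emph{converts $p$ to $p'$ with error $\varepsilon$} if it maps $\ket p\ket0$ to within distance $\varepsilon$ of $\ket{p'}\ket0$. Our main tool is the next lemma, whose proof is deferred to Section~\ref{sec:conv}.

\begin{lem}
\label{lem:move}
Let $D\ge1$, and let $u_0\le u_1\le u_0+D$ be positions on either track. Querying only positions in $[u_0,u_1]$, one can convert $b_{u_0}$ to $b_{u_1}$
\begin{enumerate}
\item[(a)] exactly, using $O(D)$ queries;
\item[(b)] with error $O(D^{-10})$, using $D+O(D^{1/3})$ queries.
\end{enumerate}
The implied constants are absolute.
\end{lem}

To run a track algorithm with the wildcard oracle, put $x(R)=\sum_{i\in R}x_i$ and represent level $r$ by the $n$-qubit state $\ket r_{[n]}$, where
\[ \ket r_S=\binom{|S|}{r}^{-1/2}\sum_{R\subseteq S,\ |R|=r}(-1)^{x(R)}\ket R. \]
Free operations are controlled by $|R|$ and need no queries. The reflection $I-2\proj{b_{\sqrt m}}$ is implemented as follows.
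\begin{enumerate}
\item If $|R|>m$, do nothing. Otherwise append the uniform superposition of all $m$-sets $S\supseteq R$. As $\binom nr\binom{n-r}{m-r}=\binom nm\binom mr$, this maps $\ket r_{[n]}$ to $\binom nm^{-1/2}\sum_{|S|=m}\ket S\ket r_S$.
\item Apply Hadamard gates to the qubits in $S$, make a phase query using these qubits as the guess, and apply the Hadamard gates again. For each $S$, this negates the vector
\[ 2^{-m/2}\sum_{R\subseteq S}(-1)^{x(R)}\ket R=\sum_r\sqrt{b_{\sqrt m}(r)}\,\ket r_S \]
and fixes the vectors on these qubits that are orthogonal to it.
\item Undo the first step. This erases $S$, since the second step acts on the vectors $\ket r_S$ by the same matrix for every $S$.
\end{enumerate}
Controlling $m$ by the ancilla implements (\ref{eq:query}) with one oracle call.

The initial state $\ket{b_0}$ is represented by $\ket\emptyset$, and the final state $\ket{b_{\sqrt n}}$ by the Hadamard transform of $\ket x$. The algorithm applies Lemma~\ref{lem:move}(b) with $D=\sqrt n$, and then tests for $\ket{b_{\sqrt n}}$. If the test fails, which has probability $O(n^{-10})$, it starts afresh using Lemma~\ref{lem:move}(a). In both cases it ends with exactly $\ket{b_{\sqrt n}}$, and a measurement in the Hadamard basis gives $x$. The expected cost is $\sqrt n+O(n^{1/6})$, as claimed in Theorem~\ref{thm:sww}.

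\section{The state conversion problem}
\label{sec:conv}

We now prove Lemma~\ref{lem:move}. We repeatedly use the fact that a vector $\sum_r\ket r\ket{\phi_r}$ with $\|\phi_r\|^2=p(r)$ is related to $\ket p\ket0$ by a free unitary.

\paragraph{Slow conversion.} Suppose that $\ip{b_u}{b_{u'}}\ge1/2$. Choose a qubit state $\ket\phi$ such that $\ket e=\ket{b_u}\ket0$ and $\ket{e'}=\ket{b_{u'}}\ket\phi$ have inner product exactly $1/2$. Then
\[ (I-2\proj e)(I-2\proj{e'})\ket e=-\ket{e'}, \]
so two queries convert $b_u$ to $b_{u'}$ exactly. On the testing track, $\ip{b_u}{b_{u'}}=\cos^k((u-u')/\sqrt k)\ge1/2$ whenever $|u-u'|\le1$. On the wildcard track, (\ref{eq:bin}) bounds the distance between consecutive states by $(m+1)^{-1/2}\le\min\{1,2(\sqrt{m+1}-\sqrt m)\}$. The path from $u_0$ to $u_1$ therefore splits into $O(D)$ pieces whose end states are at distance at most 1, and so have inner product at least $1/2$. This proves part (a).

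The same cost suffices to convert $b_u$ to or from any mixture $p=\sum_iw_ib_{u_i}$ with $|u_i-u|\le D$. Prepare $\sum_i\sqrt{w_i}\ket i$ and run the conversions in parallel, controlled by $i$. The result $\sum_i\sqrt{w_i}\ket{b_{u_i}}\ket i$ is related to $\ket p\ket0$ by a free unitary. Here and below, an integral over positions can be replaced by a finite nonnegative combination, by Carath\'eodory's theorem.

\paragraph{A single query.} The following sufficient condition is a symmetric, approximate form of the semidefinite description of a query in~\cite{BSS}. We write $g_+$ for the positive part of $g$.

\begin{lem}
\label{lem:step}
Let $g_i\ge0$, let $h_i$ be a real function of $r$ with mean zero under $b_{u_i}$, and put $p^\pm=\frac12\sum_ig_i(1\pm h_i)^2b_{u_i}$. If distributions $p,p'$ satisfy
\[ \|(p'-p)-(p^+-p^-)\|_1\le\nu,\qquad \|(p^++p^--p-p')_+\|_1\le\nu, \]
then one query converts $p$ to $p'$ with error $2\sqrt\nu$.
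\end{lem}

\begin{proof}
The vector with entries $h_i\sqrt{b_{u_i}}$ is orthogonal to $\ket{b_{u_i}}$. A query at $u_i$ therefore maps $(1-h_i)\sqrt{b_{u_i}}$ to $-(1+h_i)\sqrt{b_{u_i}}$. Using one ancilla value for each $i$, and one on which the query does nothing, we can map $\ket{p^-+e}\ket0$ exactly to $\ket{p^++e}\ket0$, for any function $e\ge0$. Take $e=\frac12(p+p'-p^+-p^-)_+$. Then
\[ p^-+e-p=\tfrac12(p^++p^--p-p')_++\tfrac12\big((p'-p)-(p^+-p^-)\big), \]
so $\|p^-+e-p\|_1\le\nu$. Likewise $\|p^++e-p'\|_1\le\nu$, and the claim follows.
\end{proof}

\paragraph{Binomial identities.} Write $b=b_u=\Bin(N,\alpha)$, with mean $y$ and standard deviation $s$. On the wildcard track $(N,y,s)=(u^2,u^2/2,u/2)$, and we use these formulas for all real $u>0$. On the testing track $s=\frac12\sqrt k\sin(2u/\sqrt k)$. In both cases
\[ dy/du=2s. \]
Primes on functions of position denote derivatives in $u$.

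Let $H_j$ be the Krawtchouk polynomials orthogonal with respect to $b$, normalised by $H_0=1$, $H_1=(r-y)/s$ and
\begin{equation}
\label{eq:rec}
H_1H_j=H_{j+1}+j\kappa H_j+j\Big(1-\frac{j-1}N\Big)H_{j-1},\qquad \kappa=\frac{1-2\alpha}s.
\end{equation}
Rodrigues' formula reads $H_jb=(s/N)^j\partial_\alpha^jb$. On the testing track this is $s^j\partial_y^jb$. On the wildcard track, the generating function $(1-\alpha+\alpha z)^N$ shows that $\partial_\alpha^jb$ is $N(N-1)\cdots(N-j+1)$ times the $j$th backward difference quotient of $b$ in $y$, with step $1/2$.

To treat both tracks together, let $\nabla=\partial_y$ and $\gamma_j=1$ on the testing track. On the wildcard track, let $\nabla g(y)=2(g(y+\frac12)-g(y))$ and $\gamma_j=\prod_{i<j}(1-i/N)$, and let the measure $dy$ give mass $1/2$ to each point of $\frac12\mathbb Z$. Define the function of $r$
\[ [g]=\int g\,b\,\frac{dy}{2s}. \]
If $g$ depends only on the position and vanishes near the ends of the track, integration or summation by parts gives
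\begin{equation}
\label{eq:parts}
[gH_j]=[\mathcal T_jg],\qquad\text{where}\quad \mathcal T_jg=s\,(-\nabla)^j(\gamma_js^{j-1}g).
\end{equation}

\paragraph{The packet.} We turn to part (b). Put $L=D^{1/3}$. By part (a), we may assume that $L$ exceeds a large constant and that $u_1-u_0\ge4L$. Set
\[ q=132,\qquad w(z)=(1-z^2/L^2)_+,\qquad f=c_qw^q/L,\qquad v=1-C_0/L^2. \]
Here $c_q$ makes $f$ a probability density, and the constant $C_0$ will be chosen below. We assume $L\ge C_0$, so that $1-v\le1/L$. The implied constants in the analysis of one step are then independent of $C_0$.

Let $F$ be the distribution function of $f$, let $c_t=u_0+2L+vt$, and let $T$ be the largest integer with $c_T\le u_1-2L$. Define
\[ p_t=[2s\nabla F(u-c_t)],\qquad 0\le t\le T. \]
This is a mixture, of total weight one, of distributions $b_u$ with $|u-c_t|\le L+1$. Slow conversion takes $b_{u_0}$ to $p_0$, and $p_T$ to $b_{u_1}$, using $O(L)$ queries. Also $T\le D/v=D+O(L)$. It thus suffices to convert $p_t$ to $p_{t+1}$ with one query and error $O(L^{-q/4})$, as the total error is then $O(L^{3-q/4})=O(D^{-10})$.

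Fix $t$, and regard $f$ and $w$ as functions of position through $z=u-c_t-v/2$. Define
\[ J=F(z+v/2)-F(z-v/2),\qquad K=J'/4,\qquad G=J+\nabla(\gamma_2sK). \]
By (\ref{eq:parts}), we have the exact identities
\begin{align}
p_{t+1}-p_t&=2[JH_1]=2[GH_1+KH_2],\label{eq:flux}\\
p_{t+1}+p_t&=[A],\qquad A=2s\nabla\big(F(z+v/2)+F(z-v/2)\big).\label{eq:avail}
\end{align}
Introducing $K$ leaves the net movement (\ref{eq:flux}) unchanged. Its purpose is to reduce the probability mass that the query needs on the flanks of the packet.

Let $\chi=\chi_0(L^{1/2}w)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 0 below $1/2$ and to 1 above 1. We will see that $G>0$ on the support of $\chi$. We apply Lemma~\ref{lem:step} with weights $\chi G\,dy/(2s)$ and functions $h=H_1+(K/G)H_2$. This gives
\begin{equation}
\label{eq:pm}
p^+-p^-=2[\chi(GH_1+KH_2)],\qquad p^++p^-=[\chi G(1+h^2)].
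\end{equation}
By (\ref{eq:rec}),
\begin{gather*}
H_1^2=H_2+\kappa H_1+1,\qquad H_1H_2=H_3+2\kappa H_2+2(1-1/N)H_1,\\
H_2^2=2(1-1/N)+\textstyle\sum_{j=1}^4a_jH_j,
\end{gather*}
where the $a_j$ are fixed polynomials in $\kappa$ and $1/N$. Hence $p^++p^-=[E]$, where
\begin{align}
E={}&2\chi G+\mathcal T_2(\chi G)+\mathcal T_1(\kappa\chi G)+2\mathcal T_3(\chi K)+4\mathcal T_2(\kappa\chi K)+4\mathcal T_1\big((1-\tfrac1N)\chi K\big)\notag\\
&+2(1-\tfrac1N)\chi K^2/G+\textstyle\sum_{j=1}^4\mathcal T_j(a_j\chi K^2/G).\label{eq:E}
\end{align}
Our remaining task is to show that $E\le A$, except near the edges of the packet.

\paragraph{Estimates.} Put $\Lambda=1/(Lw)$. On any region $w\ge cL^{-1/2}$, with $c>0$ constant, we have $1/L\le\Lambda=O(L^{-1/2})$. Shifting $u$ by $O(1)$ there changes $\Lambda$ and $f$ by factors $1+o(1)$. Say that $g$ has \emph{order $i$} if $g^{(a)}=O(\Lambda^{i+a}f)$ on such regions, for each fixed $a\ge0$. Thus $f$ and $J$ have order 0, and $K$ has order 1. Multiplication by $\chi$ preserves order.

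The packet stays at distance $\Omega(L)$ from both ends of the track. The explicit formulas for $s$, $\kappa$ and $N$ therefore give, for fixed $a\ge0$,
\[ s=\Omega(L),\qquad s^{(a)}=O(sL^{-a}),\qquad \kappa^{(a)}=O(L^{-1-a}),\qquad (1/N)^{(a)}=O(L^{-2-a}). \]
It follows that, for $g$ of order $i$ and $1\le j\le4$,
\begin{equation}
\label{eq:T}
\mathcal T_jg=(-\tfrac12)^jg^{(j)}+O(\Lambda^{i+j-1}f/L).
\end{equation}
To check this, first replace $\nabla$ by $\partial_y=\frac1{2s}\partial_u$ in (\ref{eq:parts}). By the mean value theorem the error is $O(\Lambda^{i+j+1}f/s)$. Then expand the derivatives. Apart from $(-\frac12)^jg^{(j)}$, each term either contains $\gamma_j-1=O(L^{-2})$, or has a derivative falling on $s$ or $\gamma_j$, which contributes $1/L$ in place of $\Lambda$.

The same calculation shows that $G-J$ has order 2 and equals $K'/2+O(\Lambda f/L)$, and that $A=f(z+v/2)+f(z-v/2)+O(\Lambda f/L)$. In particular, $G=(1+O(\Lambda))f$ is positive on the support of $\chi$, and $K^2/G$ has order 2.

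Call the region $w\ge2L^{-1/2}$ the \emph{core}. Within unit distance of it, $\chi=1$. Write $\approx$ for equality on the core up to $O((\Lambda^3+\Lambda/L)f)$. Taylor's theorem and $1-v\le\Lambda$ give
\begin{gather*}
J\approx vf+\frac{f''}{24},\qquad K'\approx\frac{f''}4,\qquad G\approx vf+\frac{f''}6,\\
G''\approx f'',\qquad \frac{K^2}G\approx\frac{f'^2}{16f},\qquad A\approx2f+\frac{f''}4.
\end{gather*}
Using (\ref{eq:T}) in (\ref{eq:E}), we obtain
\[ E\approx2G+\frac{G''}4-2K'+\frac{2K^2}G\approx2vf+\frac{f''}{12}+\frac{f'^2}{8f}. \]
As $w'^2=4(1-w)/L^2$ and $w''=-2/L^2$, we have $f''\approx4q(q-1)\Lambda^2f$ and $f'^2/f\approx4q^2\Lambda^2f$. Consequently
\[ A-E\approx2(1-v)f+\frac{f''}6-\frac{f'^2}{8f}\approx\Big(\frac{2C_0}{L^2}+\frac{q(q-4)}6\Lambda^2\Big)f. \]
The error here is at most $C(\Lambda^3+\Lambda/L)f$ for an absolute constant $C$. For large $L$, this is at most $(2\Lambda^2+C^2/L^2)f$. Choosing $C_0=C^2$ gives $E\le A$ throughout the core.

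Outside the core, $f$ and its first few derivatives are $O(L^{-1-q/2})$, and hence so are $A$, $G$ and $K$. The same holds for $E$, because each function to which a $\mathcal T_j$ is applied in (\ref{eq:E}) has nonnegative order and contains the factor $\chi$. All these functions are supported on a set of measure $O(L)$ under $dy/(2s)$. Since $H_1$ and $H_2$ have second moments at most 2 under $b$, comparing (\ref{eq:pm}) with (\ref{eq:flux}) and (\ref{eq:avail}) verifies both hypotheses of Lemma~\ref{lem:step} with $\nu=O(L^{-q/2})$. This completes the proof of Lemma~\ref{lem:move}.

\section{Algorithms for combinatorial group testing}
\label{sec:cgt}

We start with the case in which the weight is known.

\begin{lem}
If $|x|=k$, then CGT has a Las Vegas algorithm using $\frac\pi2\sqrt k+O(k^{1/6})$ queries on average.
\end{lem}

\begin{proof}
We describe the simulation for a general weight $a=|x|$. Represent level $r$ by the uniform superposition of the $r$-subsets of the support of $x$, and write
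\[ \ket{a,\theta}=\ket{\Bin(a,\sin^2\theta)},\qquad 0\le\theta\le\pi/2. \]
This is represented by a product state. The qubits in the support are in the state $\ket\theta=\cos\theta\ket0+\sin\theta\ket1$, and the others are in the state $\ket0$.

Up to sign, a phase query acts as $I-2(\proj0)^{\otimes a}$ on the support, and as the identity on the other qubits. Conjugate it by a rotation through $\theta$ on all $n$ qubits. The result acts as $I-2(\proj\theta)^{\otimes a}$ on the support, and still as the identity elsewhere. On the level register it is $I-2\proj{a,\theta}$. So one oracle call implements a query on the testing track of size $a$. When queries are specified by their angles $\theta$, this implementation does not depend on $a$.

The states $\ket{a,0}$ and $\ket{a,\pi/2}$ are represented by $\ket{0^n}$ and $\ket x$. For $a=k$, we now proceed as in Section~\ref{sec:sww}, with $D=\frac\pi2\sqrt k$.
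\end{proof}

When the weight is unknown, we need two further ingredients. The first is the gapped group testing algorithm of Ambainis, Belovs, Regev and de Wolf~\cite[Section 3]{ABRW}. For positive integers $k_0$ and $d$, it distinguishes $|x|\le k_0$ from $|x|\ge k_0+d$ with bounded error, using $O(1+\sqrt{k_0/d})$ queries. The second is a slow conversion that does not need the weight, obtained by alternating measurements~\cite{MW,BKS}.

\begin{lem}
\label{lem:blind}
Knowing only that $a\le2k$, one can turn $\ket{a,\theta}$ into exactly $\ket{a,\theta'}$ using $O(1+\sqrt k\,|\theta-\theta'|)$ queries on average.
\end{lem}

\begin{proof}
It suffices to treat $|\theta-\theta'|\le1/\sqrt{2k}$, where $\ip{a,\theta}{a,\theta'}=\cos^a(\theta-\theta')\ge1/2$. The states $\ket e=\ket{a,\theta}\ket0$ and $\ket{e'}=\ket{a,\theta'}\ket+$ have squared inner product $\omega\in[1/8,1/2]$. Test alternately for $\ket{e'}$ and $\ket e$, at one query per test, until $\ket{e'}$ is found. The state remains in their span. After a failed test for $\ket{e'}$, the next one succeeds with probability $2\omega(1-\omega)\ge7/32$.
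\end{proof}

Now suppose only that $|x|\le k$. Set $d=\lceil k^{1/8}\rceil$, $D=k^{3/40}$ and $\gamma=k^{-1/20}$. The algorithm is as follows.

\begin{enumerate}
\item Find an integer $\tilde k\in[0,k]$ that is within $O(d)$ of $|x|$ with probability $1-O(1/k)$. To do so, use binary search with the gapped test, repeating each test $O(\log k)$ times. Each test halves the interval of possible weights, up to an additive $O(d)$.
\item Append $k-\tilde k$ known ones to $x$, and let $a$ be the new weight. A query to the padded string costs one query to $x$.
\item Cut $[0,\pi/2-\gamma]$ into at most $\frac\pi2\sqrt k/D+1$ intervals $[\theta_i,\theta_{i+1}]$ of length at most $D/\sqrt k$. Start from $\ket{a,0}$. For each $i$ in turn, run the circuit of Lemma~\ref{lem:move}(b) that is designed to take $\ket{k,\theta_i}$ to $\ket{k,\theta_{i+1}}$, with its free operations extended by the identity on levels above $k$. Then test for $\ket{a,\theta_{i+1}}$ and discard the ancilla.
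\item If every test passes, move on to $\ket{a,\pi/2}$ by Lemma~\ref{lem:blind}. If a test fails, restart from $\ket{a,0}$ and use Lemma~\ref{lem:blind} for the whole journey. Finally, measure.
\end{enumerate}

We always have $a\le2k$, and the final state is always $\ket{a,\pi/2}$, so the output is always correct. Suppose that Step 1 succeeds, so that $|a-k|=O(d)$. For $\theta\le\pi/2-\gamma$, inequality (\ref{eq:bin}) gives
\[ \|\ket{a,\theta}-\ket{k,\theta}\|=O\big(d/(\gamma\sqrt k)\big)=O(k^{-13/40}). \]
Each query in Step 3 is therefore within $O(k^{-13/40})$, in operator norm, of the query for which the circuit was designed. A passed test leaves exactly the right starting state for the next interval. So the probability that some test fails is
\[ O\Big(\frac{\sqrt k}D\big(Dk^{-13/40}+D^{-10}\big)^2\Big)=O(k^{-3/40}). \]
Step 1 costs $O(k^{7/16}\log^2k)$ queries, and Step 3 costs at most $\frac\pi2\sqrt k+O(\sqrt kD^{-2/3}+D)$. Step 4 costs $O(\gamma\sqrt k+k^{-3/40}\sqrt k)$ on average. The total is $\frac\pi2\sqrt k+O(k^{9/20})$, which proves the upper bounds in Theorem~\ref{thm:cgt}.

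\section{A matching lower bound}
\label{sec:lower}

All our lower bounds follow from one general statement. Let $V$ be either the function $V(y)=y/2$ on $\mathcal I=[0,n]$, or the function $V(y)=y(k-y)/k$ on $\mathcal I=[0,k]$. Fix $\ell\ge1$. A random variable $Z$ with values in $\mathcal I$ is \emph{admissible} if it is a sum of independent variables with values in $[0,\ell]$, and $\operatorname{Var}Z\le V(\E Z)$.

\begin{thm}
\label{thm:general}
There are absolute constants $\beta\ge1$ and $c,C,X_0>0$ with the following property. Consider the problem of identifying an element $x$ of a finite set $\mathcal X$ using queries with two possible answers. Let $Y$ be a Hermitian operator on $\mathbb C^{\mathcal X}$, with spectrum in $\mathcal I$, such that:
\begin{enumerate}
\item[(i)] $Y$ annihilates the uniform superposition.
\item[(ii)] For each query, one of the two answers has the following property. If $\Pi$ projects onto the inputs with that answer, then the range of $\Pi$ has an orthonormal basis that diagonalises $\Pi g(Y)\Pi$ for all functions $g$. In each basis vector, the distribution of $Y$ is admissible.
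\item[(iii)] In each state $\ket x$, the distribution of $Y$ is admissible and has the same mean $y_*$.
\end{enumerate}
For the second choice of $V$, assume also that $\beta^2\ell^2\le k$. Put
\[ u(y)=\int_0^y\frac{dy'}{2\sqrt{V(y')+\beta^2\ell^2}},\qquad X=u(y_*), \]
and suppose that $X\ge X_0$. Then, for uniformly random $x$, a Las Vegas algorithm makes at least $X+cX^{1/3}$ queries in expectation. An algorithm with success probability $P$ makes at least $X+cX^{1/3}-CX^{1/3}\ln(1/P)$ queries in the worst case.
\end{thm}

The proof uses two lemmas. The first says that an admissible variable, seen in the coordinate $u$, resembles a Gaussian of variance at most $1/4$. It is proved in Appendix~\ref{app:moments}.

\begin{lem}
\label{lem:moments}
Let $Z$ be admissible and let $\zeta=u(Z)-u(\E Z)$. There are $\rho\in(0,1]$ and $\Delta\in[\beta^2\rho^2/4,1/4]$ such that
\[ \E\zeta=O(\rho),\quad \E\zeta^2=\tfrac14-\Delta+O(\rho^2),\quad \E\zeta^4=\tfrac3{16}+O(\Delta+\rho),\quad \E e^{4|\zeta|}=O(1). \]
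The implied constants are absolute, and in particular independent of $\beta$.
\end{lem}

The second reduces an operator inequality to a scalar one.

\begin{lem}
\label{lem:reflect}
Let $\Pi$ be as in (ii), let $R=I-2\Pi$, and let $F\succ G$ be real functions of $Y$. Suppose that for each basis vector $\ket\phi$ in (ii) there is a real $a$ with
\[ \bra\phi\frac{(F-a)(G-a)}{F-G}\ket\phi\le0. \]
Then $RGR\preceq F$.
\end{lem}

\begin{proof}
By (ii), the spaces $\{g(Y)\ket\phi\}$ for different basis vectors $\ket\phi$ are mutually orthogonal. Each is invariant under $Y$, and $R$ acts on it as $I-2\proj\phi$. On the orthogonal complement of their sum, $R=I$. We may therefore work within one such space, and subtract $a$ from both $F$ and $G$. For a vector $\ket\psi$ with $\alpha=\ip\phi\psi$, completing the square gives
\[ \bra\psi(F-RGR)\ket\psi=\big\|(F-G)^{1/2}\ket\psi+2\alpha(F-G)^{-1/2}G\ket\phi\big\|^2-4|\alpha|^2\bra\phi\frac{FG}{F-G}\ket\phi\ge0.\qedhere \]
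\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $L=X^{1/3}$ and $\lambda=\epsilon/L$, where $\epsilon$ is a small constant. For $i=1,2$, put $\omega_i=i/L$ and $v_i=1+\omega_i^2/24$. Define
\[ \Phi_t(u)=u-(1+\eta)t+\epsilon L\sum_{i=1}^2\big(1-\cos\omega_i(u-v_it)\big),\qquad \Gamma_t=\exp\big(\lambda\Phi_t(u(Y))\big). \]
The linear part of $\Phi_t$ expresses a speed limit of about one. The two waves vanish together at $u=t=0$, but they travel at different speeds and fall out of phase. This will produce the term $cX^{1/3}$.

We choose $\epsilon$, $\eta$ and $\beta$ below. Until then we assume only that $\epsilon\le1/10$, $L\ge\epsilon^{-2}$ and $0\le\eta\le L^{-2}$. Under these assumptions the implied constants are absolute, and $L^{-3}\le\lambda^2$.

\medskip\noindent\emph{Step 1: one query.} We claim that $\Gamma_{t+1}\preceq\Gamma_t$ and $R\Gamma_{t+1}R\preceq\Gamma_t$, for the reflection $R$ of every query. Write $M=(\Phi_t+\Phi_{t+1})/2$, $\delta=\Phi_t-\Phi_{t+1}$ and $\vartheta_i=\omega_i(u-v_i(t+\frac12))$. Then
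\[ M'=1+\epsilon L\sum_i\omega_i\sin\vartheta_i\cos\frac{\omega_iv_i}2,\qquad \delta=1+\eta+2\epsilon L\sum_i\sin\vartheta_i\sin\frac{\omega_iv_i}2. \]
Both functions take values in $[1/2,2]$, so $\Gamma_{t+1}\prec\Gamma_t$. Also $M^{(a)}=O(\epsilon L^{1-a})$ for fixed $a\ge2$. Our choice of $v_i$ gives $2\tan(\omega_iv_i/2)=\omega_i(1+\omega_i^2/8+O(L^{-4}))$, and hence
\begin{equation}
\label{eq:delta}
\delta=M'-\tfrac18M'''+\eta+O(L^{-4}).
\end{equation}

Fix a basis vector from (ii), and let $Z$ have the distribution of $Y$ in this vector. Put $\bar u=u(\E Z)$, $\zeta=u(Z)-\bar u$, $M_a=M^{(a)}(\bar u)$ and $\delta_0=\delta(\bar u)$. We apply Lemma~\ref{lem:reflect} with $F=\Gamma_t$, $G=\Gamma_{t+1}$ and the constant $e^{\lambda M_0}$. Its condition becomes $\E\,\Xi\le0$, where
\[ \Xi=\frac{\cosh\lambda(M-M_0)-\cosh(\lambda\delta/2)}{\lambda\sinh(\lambda\delta/2)}=\frac{(M-M_0)^2}\delta-\frac\delta4+O(\lambda^2e^{4|\zeta|}), \]
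and $M,\delta$ are evaluated at $\bar u+\zeta$. By Taylor's theorem and (\ref{eq:delta}),
\begin{align*}
M-M_0&=M_1\zeta+\tfrac12M_2\zeta^2+\tfrac16M_3\zeta^3+O(L^{-3}\zeta^4),\\
\delta&=\delta_0+M_2\zeta+\tfrac12M_3\zeta^2+O\big(L^{-3}(1+|\zeta|^3)\big).
\end{align*}
We substitute these, using $M_2=O(\lambda)$, $M_3=O(\lambda/L)$ and $M_1/\delta_0=1+O(L^{-2})$. In $(M-M_0)^2/\delta$, up to $O(\lambda^2)$, the coefficient of $\zeta^3$ cancels and that of $\zeta^4$ is $(\frac13-\frac12)M_3$. Thus
\[ \Xi=\frac{M_1^2}{\delta_0}\zeta^2-\frac{M_3}6\zeta^4-\frac{\delta_0}4-\frac{M_2}4\zeta-\frac{M_3}8\zeta^2+O(\lambda^2e^{4|\zeta|}). \]
Lemma~\ref{lem:moments} and $\lambda\rho\le\lambda^2+\rho^2$ now give
\[ \E\,\Xi=\frac14\Big(\frac{M_1^2}{\delta_0}-\delta_0\Big)-\frac{M_3}{16}-\frac{M_1^2}{\delta_0}\Delta+O(\rho^2+\lambda^2+\Delta/L^2). \]
By (\ref{eq:delta}), $M_1^2/\delta_0-\delta_0=-2\eta+M_3/4+O(L^{-4})$, so the terms in $M_3$ cancel. Moreover $M_1^2/\delta_0\ge1/2$, because $M_1\ge1-3\epsilon$. Hence, for an absolute constant $C_1\ge1$,
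\[ \E\,\Xi\le-\eta/2-\Delta/2+C_1(\rho^2+\lambda^2+\Delta/L^2). \]
Choose $\beta=4\sqrt{C_1}$, so that $\Delta/4\ge C_1\rho^2$, and choose $\eta=2C_1\lambda^2$. For $L^2\ge4C_1$ we get $\E\,\Xi\le0$, which proves the claim.

It remains to fix $\epsilon$. Let
\[ c_0=\min\{2-\cos\vartheta-\cos(2\vartheta-\sigma):\ \vartheta\in\mathbb R,\ 1/8\le\sigma\le1/2\}. \]
Then $0<c_0<1$. We take $\epsilon=c_0/(20C_1)$, which ensures $\eta\le L^{-2}$, and take $X_0$ sufficiently large.

\medskip\noindent\emph{Step 2: the whole algorithm.} Run the algorithm with an input register in the uniform superposition over $\mathcal X$, and defer every measurement except the decisions to halt. Let $\ket{\Psi_t}$ be the unnormalised component that halts after exactly $t$ queries. Conditioned on the query register and on the target qubit in the Hadamard basis, an oracle call acts on the input register as $I$ or $\pm R$. All other operations commute with $\Gamma_t$. By (i), the initial expectation of $\Gamma_0$ is 1. Step 1 and induction therefore give
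\[ \sum_t\bra{\Psi_t}\Gamma_t\ket{\Psi_t}\le1. \]
Let $\ket{\Psi_t^*}$ be the part of $\ket{\Psi_t}$ in which the output is correct, and let $P_t$ be its squared norm. In this part, different inputs are attached to orthogonal states of the output register. By Cauchy--Schwarz,
\[ P_t^2\le\bra{\Psi_t}\Gamma_t\ket{\Psi_t}\,\bra{\Psi_t^*}\Gamma_t^{-1}\ket{\Psi_t^*}\le\bra{\Psi_t}\Gamma_t\ket{\Psi_t}\,P_t\max_x\bra x\Gamma_t^{-1}\ket x. \]
The function $\Phi_t$ is 2-Lipschitz. So (iii), Lemma~\ref{lem:moments} and Jensen's inequality give
\[ \bra x\Gamma_t^{-1}\ket x\le e^{-\lambda\Phi_t(X)}\,\E e^{2\lambda|\zeta|}\le e^{-\lambda\Phi_t(X)+O(\lambda)}. \]
We conclude that
\begin{equation}
\label{eq:master}
\sum_tP_t\,e^{\lambda\Phi_t(X)}\le e^{O(\lambda)}.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} The arguments of the two cosines in $\Phi_t(X)$ have the form $\vartheta$ and $2\vartheta-t/(4X)$. Also $2\eta X=c_0\epsilon L/5$. Therefore
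\begin{equation}
\label{eq:gain}
\Phi_t(X)\ge X-(1+\eta)t+c_0\epsilon L\cdot\mathbf 1[X/2\le t\le2X],
\end{equation}
and $\Phi_t(X)\ge X/3$ for $t<X/2$.

Consider a Las Vegas algorithm that makes $\tau$ queries. We may assume $\E\tau\le1.1X$, so that $\Pr[\tau>2X]\le0.55$. By (\ref{eq:master}), $\Pr[\tau<X/2]\le e^{-\lambda X/3+O(\lambda)}\le0.05$. Jensen's inequality applied to (\ref{eq:master}) gives $\E\Phi_\tau(X)\le O(1)$. Now (\ref{eq:gain}) yields
\[ \E\tau\ge X-2\eta X+0.4c_0\epsilon L-O(1)=X+0.2c_0\epsilon L-O(1). \]

Finally, consider an algorithm with at most $T$ queries and success probability $P$. We may assume $T\le2X$. Since $\Phi_t(X)$ decreases with $t$, (\ref{eq:master}) gives $\Phi_T(X)\le\lambda^{-1}\ln(1/P)+O(1)$. If $T\ge X/2$, the required bound follows from (\ref{eq:gain}). If $T<X/2$, then $\lambda^{-1}\ln(1/P)\ge X/4$, and with $C=8/\epsilon$ the required bound is negative. So the theorem holds with this $C$ and $c=c_0\epsilon/10$.
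\end{proof}

To apply the theorem we need the value of $X$. The two choices of $V$ are at least $y/2$ and $\min\{y,k-y\}/2$ respectively, and
$\int_0^\infty\big((y/2)^{-1/2}-(y/2+\beta^2\ell^2)^{-1/2}\big)\,dy=4\beta\ell$.
Dropping $\beta^2\ell^2$ from the definition of $u$ thus changes $X$ by $O(\ell)$. In the two cases this gives
\begin{equation}
\label{eq:X}
X=\sqrt{2y_*}-O(\ell),\qquad\qquad X=\sqrt k\arcsin\sqrt{y_*/k}-O(\ell).
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sww}]
Take $\mathcal X=\{0,1\}^n$, $Y=\sum_i\proj-_i$, $V(y)=y/2$ and $\ell=1$. Condition (i) is clear. For a query $(S,z)$, let $\Pi$ project onto $x_S=z$. As a basis of its range, take $\ket z$ on $S$ tensored with the Hadamard basis on the other qubits. This basis diagonalises every $\Pi g(Y)\Pi$. In each basis vector, $Y$ is a nonnegative integer plus a $\Bin(|S|,1/2)$ variable, and so is admissible. The case $S=[n]$ gives (iii) with $y_*=n/2$. By (\ref{eq:X}), $X=\sqrt n-O(1)$, and Theorem~\ref{thm:general} applies.
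\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cgt}]
Let $\mathcal X$ consist of the strings made of $B$ blocks, each containing $\ell$ ones and $j$ zeros, followed by zeros. These strings have weight $k'=B\ell$, and we use $V(y)=y(k'-y)/k'$.

First consider a single block. Let $U$ map a string to the sum of the strings obtained by changing one 1 to 0, and let $A=U^\dagger U$. This matrix is positive semidefinite, with nonnegative entries and all row sums equal to $\ell(j+1)$. Hence
\[ Y_1=\ell-\frac A{j+1} \]
has spectrum in $[0,\ell]$ and annihilates the uniform superposition.

Let $S$ be a set of $m$ positions in the block, and let $\Pi$ project onto the strings that vanish on $S$. If $m>j$ then $\Pi=0$, so assume $m\le j$. The operators $\Pi g(Y_1)\Pi$ commute with all permutations of the positions outside $S$. On the range of $\Pi$, the matrices with this property have entries depending only on Hamming distance. They form an algebra of symmetric matrices, and so commute with one another. The operators $\Pi g(Y_1)\Pi$ therefore have a common orthonormal eigenbasis.

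Let $\ket\phi$ belong to this basis, with $\Pi A\Pi\ket\phi=\nu\ket\phi$. As $\Pi A\Pi$ is the operator $A$ for a block with $j-m$ zeros, we have $\nu\le\ell(j-m+1)$. The vector $(I-\Pi)A\ket\phi$ is a sum of $m$ orthogonal terms, obtained from $U\ket\phi$ by placing a 1 at one position of $S$. Each term has squared norm $\nu$, so $A$ has variance $m\nu$ in $\ket\phi$. The mean $\mu=\ell-\nu/(j+1)$ of $Y_1$ is at least $\ell m/(j+1)$, and its variance is
\[ \frac{m\nu}{(j+1)^2}=\frac m{j+1}(\ell-\mu)\le\frac{\mu(\ell-\mu)}\ell. \]

Now let $Y$ be the sum of these operators over all blocks. For any query, the projector onto answer 0 is a tensor product of block projectors, and we take the product basis. It diagonalises every $\Pi g(Y)\Pi$, because $g(Y)$ is a linear combination of products of functions of the block operators. In each basis vector the blocks are independent, so concavity of $\mu(\ell-\mu)$ shows that $Y$ is admissible. This proves (ii), and (i) is clear.

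The state $\ket x$ arises when the query consists of all zeros of $x$. Then $m=j$ and $\nu=\ell$ in each block, which gives (iii) with $y_*=k'j/(j+1)$. By (\ref{eq:X}),
\[ X=\tfrac\pi2\sqrt{k'}-O\big(\sqrt{k'/j}+\ell\big). \]
If $n\ge k^2$, choose $\ell=1$, $j=k-1$ and $B=k$. All inputs then have weight exactly $k$, and $X=\frac\pi2\sqrt k-O(1)$. For arbitrary $n\ge k$, choose $\ell=\lceil k^{3/8}\rceil$, $j=\lceil k^{1/4}\rceil$ and $B=\lfloor k/(\ell+j)\rfloor$. The blocks then occupy at most $k$ positions, $k'=k(1-O(k^{-1/8}))$, and $X=\frac\pi2\sqrt k-O(k^{3/8})$. In both cases $\beta^2\ell^2\le k'$ for large $k$, and Theorem~\ref{thm:general} gives the stated bounds.
\end{proof}

\section{Outlook}

The main remaining gap is the second-order term for CGT with unknown weight. For $n\ge k^2$, our bounds place it between $\Omega(k^{1/6})$ and $O(k^{9/20})$. The algorithm of Section~\ref{sec:cgt} estimates the weight only once, and rebuilds its packet in every interval. Refining the estimate during the journey might remove much of this loss.

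A second question concerns exact algorithms, which must never err and must also respect a fixed query budget. Our lower bounds apply to them, and Lemma~\ref{lem:move}(a) gives an exact $O(\sqrt n)$-query algorithm for search with wildcards. We do not know whether $(1+o(1))\sqrt n$ queries suffice. In our construction, the only obstacle is the small error incurred at the edges of the packet.

\appendix

\section{Moments of admissible random variables}
\label{app:moments}

Here we prove Lemma~\ref{lem:moments}. Write $W=V+\beta^2\ell^2$ and $\mu=\E Z$, and put
\[ s=\sqrt{W(\mu)},\qquad \rho=\frac\ell s,\qquad \xi=\frac{Z-\mu}{2s},\qquad \Delta=\frac14-\E\xi^2. \]
Then $1/s\le\rho\le1$. Admissibility gives $\Delta\ge\frac14(1-V(\mu)/W(\mu))=\beta^2\rho^2/4$.

The variable $\xi$ is a sum of independent centred variables $\xi_i$, with $|\xi_i|\le\rho/2$ and total variance at most $1/4$. Since cumulants add,
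\[ \E\xi^3=O(\rho),\qquad \E\xi^4=3(\tfrac14-\Delta)^2+O(\rho^2). \]
Also $\E e^{\pm8\xi_i}\le1+O(\E\xi_i^2)$, so $\E e^{8|\xi|}=O(1)$.

We next compare $\zeta$ with $\xi$. As $W$ is concave and positive on $\mathcal I$, we have $W(\mu+\tau(Z-\mu))\ge(1-\tau)s^2$ for $0\le\tau\le1$. Hence
\[ |\zeta|\le|\xi|\int_0^1(1-\tau)^{-1/2}\,d\tau=2|\xi|, \]
which proves $\E e^{4|\zeta|}=O(1)$. We claim further that
\begin{equation}
\label{eq:zeta}
\zeta=\xi+a\xi^2+O(|\xi|^3/s^2),\qquad a=-\frac{W'(\mu)}{2s}=O(\rho).
\end{equation}
Indeed, $|W'|\le1$ and $|W''|W=O(1)$, the latter because $\beta^2\ell^2\le k$ for the second choice of $V$. So $u'''=O(W^{-5/2})$. If $|Z-\mu|\le s^2/2$, then $W\ge s^2/2$ between $\mu$ and $Z$, and (\ref{eq:zeta}) is Taylor's theorem. Otherwise $|\xi|\ge s/4$, and each of $\zeta$, $\xi$ and $a\xi^2$ is $O(|\xi|^3/s^2)$.

Taking expectations of powers of (\ref{eq:zeta}) gives
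\[ \E\zeta=O(\rho),\qquad \E\zeta^2=\E\xi^2+2a\,\E\xi^3+O(\rho^2),\qquad \E\zeta^4=\E\xi^4+O(\rho). \]
Substituting the moments of $\xi$ completes the proof.

\end{document}
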